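\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Lt}{\mathcal{L}_2}

\title{Distributed $H_\infty$ Filtering: Nonlinear Filters Can Beat\\
All Linear Ones by an Unbounded Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed $H_\infty$ filters, whose nodes share state estimates over
disturbed links, are normally designed as linear systems. This paper shows
that linearity can cost an unbounded factor, although the plant is linear
and the criterion is an induced $\Lt$ norm. Consider a stable plant, or any
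plant on a finite interval, and a two-way network with link noise level
$\sigma$. We bracket the optimal attenuation level by values of a convex
problem in which each node sees all measurements within a given number of
hops. That number is of order $1/\sigma$ for linear filters and
$1/\sigma^2$ for nonlinear ones, with no limit placed on bandwidth. The
constants depend on the accuracy of the bracket, the plant and sensor
gains, the maximum degree, and a partition parameter that is bounded on
grids and is $O(\log N)$ on every $N$-node network. On a chain with one
full-state sensor, both optimal levels are found up to absolute constants,
and memoryless rounding of the estimates can beat every linear filter by a
factor of order $N^{1/3}$. For unstable plants, we give directed networks
with unit noise levels on which nonlinear filters attain the level
$O(N^{1/4})$, while linear filters without feedthrough need order
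$N^{1/2}$.
\end{abstract}

%======================================================================
\section{INTRODUCTION}
%======================================================================

A sensor network can estimate the state of a plant that none of its nodes
observes well, provided the nodes share what they know. In a widely used
architecture each node sends only its current estimate, and its neighbours
receive this estimate corrupted by a disturbance. Two basic questions are
how accurate such a network can be, and over what distance a measurement
remains useful.

Consensus-based filters were popularized by Olfati-Saber~\cite{Olfati}.
Subbotin and Smith~\cite{Subbotin} and Ugrinovskii~\cite{U11} obtained
their gains from coupled linear matrix inequalities. Zamani and
Ugrinovskii~\cite{ZU14,ZU16} modelled the neighbours' estimates as
disturbed copies of the state. This gave minimum-energy filters with
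decoupled Riccati equations and an $H_\infty$ guarantee that covers link
disturbances. These works, and later ones such as~\cite{Jiao}, give
sufficient conditions within a class of linear filters. Scaling limits for
large networks, such as those of Bamieh \emph{et al.}~\cite{Bamieh}, also
concern linear protocols. Coding has been studied for estimation over
Gaussian networks~\cite{Gauss}, where the noise is random and the cost is
a mean square error.

In the $H_\infty$ setting there are good reasons to expect that linearity
costs nothing. This is so for centralized filtering~\cite{Nagpal} and, as
Gattami, Bernhardsson and Rantzer showed, for static minimax
teams~\cite{GBR}. When decisions also serve as messages, nonlinear laws can
be better under a Gaussian cost~\cite{Wits}, even by an unbounded
factor~\cite{MS}. However, Rotkowitz~\cite{Rot} proved that linear laws are
optimal in Witsenhausen's example once the cost is replaced by the induced
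$2$-norm. Gattami~\cite{Gattami} extended this to general teams with
signalling, provided the decisions are penalized heavily enough. Grover and
Sahai~\cite{GS} recovered a nonlinear advantage against an adversary by
giving up the induced norm and assuming a known bound on the noise. We know
of no earlier example of an unbounded advantage in the induced $2$-norm
itself.

This paper shows that the filtering problem of~\cite{ZU14} has such an
advantage, and identifies its source. Along a path, the noise levels
$\sigma_k$ of the links accumulate as $\sum\sigma_k$ for the best linear
filter, but only as $(\sum\sigma_k^2)^{1/2}$ for the best nonlinear filter.
Theorem~\ref{main} makes this precise for two-way networks with arbitrary
sensors, when the plant is stable or the interval is finite. It bounds the
optimum over all causal filters, of any order, from both sides by a convex
problem. As a consequence, there are grid networks on which nonlinear
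filters approach the centralized optimum, while every linear filter is
asymptotically no better than ignoring all data. Theorem~\ref{chain} shows
on a chain that a static quantizer is enough to produce an unbounded gap.
Theorem~\ref{unstable} gives a quadratic gap for unstable plants on certain
directed networks, relative to linear filters without feedthrough.

Several tools are borrowed. Regenerative repeaters are
classical~\cite{PCM}, and logarithmic quantizers were introduced to
control in~\cite{Elia}. Our lower bounds paste together different
executions of a network, as in distributed computing~\cite{FLM}, and use
sparse partitions~\cite{AP,Jia}.

Section~\ref{model} sets up the problem and Section~\ref{local} introduces
the convex benchmark. Section~\ref{analysis} states the main theorem and
proves its lower bound. Section~\ref{design} constructs the filters that
give the upper bound. The chain and the unstable case are treated in
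Section~\ref{examples}, and conclusions follow in Section~\ref{concl}.

%======================================================================
\section{Distributed $H_\infty$ Filtering}\label{model}
%======================================================================

Signals are defined on $[0,T)$, where $0<T\le\infty$, and $\|\cdot\|$
denotes the $\Lt$ norm of a signal or the induced norm of an operator. A
symbol without its node or link index denotes the stacked vector.

The network is a directed graph $(\mathbf V,\mathbf E)$ with $N$ nodes.
The link $(i,j)\in\mathbf E$ carries the estimate $\hat x_j$ to node $i$,
and $\mathcal N_i=\{j:(i,j)\in\mathbf E\}$. The plant, the measurements and
the messages are
\begin{align}
\dot x&=Ax+Bw,\quad x(0)=x_0\in\mathbb R^n,\label{plant}\\
y_i&=C_ix+v_i,\label{meas}\\
c_{ij}&=W_{ij}\hat x_j+\epsilon_{ij},\quad j\in\mathcal N_i.\label{link}
\end{align}
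This is the model of~\cite{ZU14}, multiplied through by the inverses of
the coefficients of $v_i$ and $\epsilon_{ij}$. A node without a sensor has
$C_i=0$. We assume $W_{ij}\ne0$ and call
$\sigma_{ij}\triangleq1/\|W_{ij}\|$ the \emph{noise level} of the link.

A \emph{distributed filter} is a collection of causal maps
\begin{equation}\label{filter}
\hat x_i=\mathcal F_i\big(y_i,(c_{ij})_{j\in\mathcal N_i}\big)
\end{equation}
between locally square integrable signals. We require that for every
$(y,\epsilon)$, equations \eqref{link} and \eqref{filter} have a unique
solution $\hat x$, which depends on $(y,\epsilon)$ causally and Borel
measurably. We call it the \emph{response}. The filter is \emph{linear} if
every $\mathcal F_i$ is linear. It may be time-varying and
infinite-dimensional. An example is the minimum-energy filter
of~\cite{ZU14},
\begin{multline}\label{ME}
\dot{\hat x}_i=A\hat x_i+K_i^{-1}\Big(C_i^\top(y_i-C_i\hat x_i)\\
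+\sum_{j\in\mathcal N_i}W_{ij}^\top U_{ij}^{-1}
(c_{ij}-W_{ij}\hat x_i)\Big),
\end{multline}
with $\hat x_i(0)=0$, for any tuning of $K_i(t)$ and $U_{ij}$.

Fix $\mathcal X>0$, and put $\omega=(x_0,w)$ and $d=(\omega,v)$, with
\[
\|\omega\|^2=x_0^\top\mathcal Xx_0+\|w\|^2,\quad
\|d\|^2=N\|\omega\|^2+\|v\|^2 .
\]
Let $\mathbf x$ consist of $N$ copies of $x$. A filter \emph{has level}
$\gamma>0$ if
\begin{equation}\label{Hinf}
\|\hat x-\mathbf x\|^2\le\gamma^2\big(\|d\|^2+\|\epsilon\|^2\big)
\end{equation}
for all $d$ and $\epsilon$ of finite norm. This is the criterion
of~\cite[Theorem~1]{ZU14} with $P=\gamma^{-2}I$,
$\mathcal X_i=\mathcal X$ and zero prior estimates. Define
\begin{align*}
\gamma_1&\triangleq\text{infimum of the levels of linear filters},\\
\gamma_2&\triangleq\text{infimum of the levels of all filters}.
\end{align*}

\begin{remark}
A node transmits nothing but its estimate. Whatever it adds to the estimate
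in order to inform its neighbours is charged in \eqref{Hinf} as estimation
error.
\end{remark}

The gain of the plant is $g\triangleq\sup\|x\|/\|\omega\|$. It is finite if
$A$ is Hurwitz or $T<\infty$. In that case the filter $\hat x=0$ has level
$g$, so $\gamma_2\le\gamma_1\le g$, and
\begin{equation}\label{kappa}
\|y\|\le\kappa\|d\|,\quad
\kappa^2\triangleq1+g^2\Big\|\frac1N\sum_iC_i^\top C_i\Big\|.
\end{equation}

%======================================================================
\section{Filtering with Local Measurements}\label{local}
%======================================================================

Call the network \emph{two-way} if it is connected and every link $(i,j)$
has a reverse link with $\sigma_{ji}=\sigma_{ij}$. For $p\in\{1,2\}$, let
$\dist_p$ be the shortest path metric in which the link $(i,j)$ has length
$\sigma_{ij}^p$.

An \emph{$r$-local filter} computes each $\hat x_i$ as a causal Borel
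function of the measurements $y_k$ with $\dist_p(i,k)\le r$. No link
disturbances are involved. Let $\Gamma_p(r)$ be the infimum of those
$\gamma$ for which some $r$-local filter satisfies
$\|\hat x-\mathbf x\|\le\gamma\|d\|$. This function is nonincreasing, and
it equals the centralized optimum once $r$ reaches the diameter.

In this benchmark no node influences the data of another, and linear
filters suffice. The next proposition is a causal, continuous-time form of
the theorem of~\cite{GBR}. Its proof uses the duality behind Arveson's
distance formula~\cite{Arveson}.

\begin{proposition}\label{convex}
Suppose $g<\infty$. Let $Gd=\mathbf x$ and $Hd=y$, and let $\mathcal A$ be
the space of $r$-local filters that are bounded linear operators on $\Lt$.
Then $\Gamma_p(r)$ is the value of a convex problem:
\[
\Gamma_p(r)=\inf_{\cT\in\mathcal A}\|G-\cT H\|.
\]
\end{proposition}

\begin{proof}
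Let an $r$-local filter $f$ have level $\gamma$. Taking $\omega=0$ gives
$\|f(y)\|\le\gamma\|y\|$. We must show that the distance from $G$ to
$\mathcal AH$ is at most $\gamma$.

The space $\mathcal A$ is weak$^*$ closed. So is $\mathcal AH$, because $H$
has the bounded right inverse $y\mapsto(0,y)$. By trace class duality, the
distance is the supremum of $\sum_k\langle z_k,Gd_k\rangle$ over sequences
with $\sum\|z_k\|^2\le1$, $\sum\|d_k\|^2\le1$ and
$\sum_k\langle z_k,\cT Hd_k\rangle=0$ for all $\cT\in\mathcal A$. Given
such sequences, take independent standard normal variables $\xi_k$, and put
$z=\sum\xi_kz_k$, $d=\sum\xi_kd_k$ and $y=Hd$. Then
$\EE\langle z,\cT y\rangle=0$ for all $\cT\in\mathcal A$.

Operators $\cT$ of rank one show that the component of $z$ at node $i$
after time $t$ is uncorrelated with the measurements available to node $i$
before time $t$. Being jointly Gaussian, the two are independent. Let
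$f^\delta$ be the signal $f(y)$ delayed by $\delta$. Splitting time into
intervals of length $\delta$ gives $\EE\langle z,f^\delta\rangle=0$. By
dominated convergence as $\delta\to0$, $\EE\langle z,f(y)\rangle=0$. Hence
\[
\sum_k\langle z_k,Gd_k\rangle=\EE\langle z,Gd-f(y)\rangle
\le\gamma\,\EE\|z\|\|d\|\le\gamma .
\]
\end{proof}

We need one geometric notion. For $m\ge1$, an \emph{$(m,r)$-partition}
divides $\mathbf V$ into cells of $\dist_p$-diameter at most $mr$, so that
every node is within distance $r$ of at most $m$ cells. Every $N$-point
metric has such partitions for all $r>0$ with
$m=O(\log N)$~\cite{AP,Jia}. On a $q$-dimensional grid with equal noise
levels $\sigma$, cubes with $\lceil r/\sigma^p\rceil$ nodes per side give
$m=3^q$.

For a cell $U$, let $U^+$ be the set of nodes within distance $r$ of $U$.
Let $y^U$ agree with $y$ on $U^+$ and vanish elsewhere. Then
\begin{equation}\label{overlap}
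\sum_U\|y^U\|^2\le m\|y\|^2 .
\end{equation}

%======================================================================
\section{Performance Analysis}\label{analysis}
%======================================================================

Our main theorem compares distributed filters with the local benchmark.
The case $p=1$ concerns linear filters and the case $p=2$ concerns all
filters.

\begin{theorem}\label{main}
Suppose $g<\infty$ and the network is two-way, with at most $\Delta$
neighbours per node. Let $p\in\{1,2\}$ and $r>0$, and suppose $\dist_p$
admits an $(m,r)$-partition. Then
\begin{align}
\gamma_p&\le\Gamma_p(r)+24\,m^{3/2}\kappa\,r^{1/p},\label{upper}\\
\gamma_p&\ge\Gamma_p\big((m+2)r\big)
-3\,m^{3/2}\Delta^{1/2}\kappa g^2\,r^{-1/p}.\label{lower}
\end{align}
\end{theorem}

\smallskip
The first bound is used with small $r$ and the second with large $r$.
Before the proof we describe two consequences.

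\paragraph*{The range of a measurement}
Let all links have noise level $\sigma$, and let $(m,r)$-partitions exist
for every $r$. Write $\Gamma(h)$ for the optimal level when each node sees
all measurements within $h$ hops, so that
$\Gamma_p(r)=\Gamma(r/\sigma^p)$. For every $\eta>0$, Theorem~\ref{main}
gives a constant $c$, depending only on $\eta,m,\Delta,\kappa,g$, with
\begin{align*}
\Gamma\Big(\frac c\sigma\Big)-\eta&\le\gamma_1
\le\Gamma\Big(\frac1{c\sigma}\Big)+\eta,\\
\Gamma\Big(\frac c{\sigma^2}\Big)-\eta&\le\gamma_2
\le\Gamma\Big(\frac1{c\sigma^2}\Big)+\eta .
\end{align*}
Thus linear filters can pool measurements over about $1/\sigma$ hops, and
nonlinear filters over about $1/\sigma^2$ hops. Neither class reaches
farther.

\paragraph*{Thresholds on grids}
Fix a plant with $g<\infty$, a matrix $C$ and a dimension $q$. Let
$\gamma_c$ be the optimal level of a single filter that measures $Cx+v$.
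Consider the two-way grid $\{1,\dots,\ell\}^q$ with noise level
$\sigma=\sigma(\ell)$. Let one node have the sensor $\sqrt N\,C$ and the
others none. This scaling keeps $\kappa$ fixed and the centralized optimum
equal to $\gamma_c$.

\begin{corollary}\label{grid}
For these grids, let $\ell\to\infty$. If $\sigma^p\ell\to0$, then
$\gamma_p\to\gamma_c$. If $\sigma^p\ell\to\infty$, then $\gamma_p\to g$.
\end{corollary}

\begin{proof}
Setting $\epsilon=0$ and averaging the estimates shows that
$\gamma_p\ge\gamma_c$. The first claim then follows from \eqref{upper}
with $r=q\ell\sigma^p$. For the second, fix $r$. The fraction of nodes
within distance $(m+2)r$ of the sensor tends to zero. When $v=0$, the
other nodes of a local filter see zero data and must output zero. Hence
$\Gamma_p((m+2)r)\to g$. Apply \eqref{lower} and then let $r\to\infty$.
\end{proof}

So when $1/\sigma\ll\ell\ll1/\sigma^2$, nonlinear filters are
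asymptotically as good as a centralized one, while no linear filter
improves asymptotically on $\hat x=0$. The ratio $g/\gamma_c$ can be
arbitrarily large, since $\gamma_c\le1/c$ for $C=cI$.

The lower bound rests on the following observation.

\begin{proposition}\label{paste}
For each node $i$, let $\hat x^{(i)}$ be the response of the whole network
to some measurements $y^{(i)}$ with $\epsilon=0$. Then
$\hat x_i=\hat x_i^{(i)}$ is the response to $y_i=y_i^{(i)}$ and
\begin{equation}\label{pasteeq}
\epsilon_{ij}=W_{ij}\big(\hat x_j^{(i)}-\hat x_j^{(j)}\big).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{link}, $c_{ij}=W_{ij}\hat x_j^{(i)}$. Node $i$ therefore has the
same data as in the execution $\hat x^{(i)}$, and \eqref{filter} holds.
\end{proof}

\begin{proof}[Lower bound of Theorem~\ref{main}]
Take a distributed filter with level $\gamma$, linear if $p=1$. We turn it
into a local filter. For each cell $U$, let $\hat x^U$ be the response to
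$y^U$ with $\epsilon=0$. These data arise from $\omega=0$ and $v=y^U$, so
$\|\hat x^U\|\le\gamma\|y^U\|$. Put $E_j=\sum_U\|\hat x_j^U\|^2$. By
\eqref{kappa} and \eqref{overlap},
\begin{equation}\label{Ej}
\sum_jE_j\le m\gamma^2\kappa^2\|d\|^2 .
\end{equation}

Order the cells and draw independent thresholds $\theta_U$, uniform on
$[0,r]$. Let $U(i)$ be the first cell with $\dist_p(i,U)\le\theta_U$. The
cell containing $i$ always qualifies. If $U(i)\ne U(j)$, some $\theta_U$
lies between $\dist_p(i,U)$ and $\dist_p(j,U)$. This can happen for at most
$2m$ cells, so for each link
\begin{equation}\label{cut}
\Pr\{U(i)\ne U(j)\}\le2m\sigma_{ij}^p/r .
\end{equation}

Put $\tilde x_i=\hat x_i^{U(i)}$. Since $i\in U(i)^+$,
Proposition~\ref{paste} shows that $\tilde x$ is the response to the true
measurements $y$ and a random link disturbance $\epsilon$. This
disturbance satisfies $\|\epsilon_{ij}\|^2\le2E_j/\sigma_{ij}^2$, and
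$\epsilon_{ij}=0$ when $U(i)=U(j)$. Now define
\[
\bar x_i=\EE\tilde x_i=\sum_U\Pr\{U(i)=U\}\,\hat x_i^U .
\]
Only cells within distance $r$ of $i$ contribute. Hence $y\mapsto\bar x$ is
an $(m+2)r$-local filter.

For $p=2$, Jensen's inequality, \eqref{Hinf} and \eqref{cut} give
\begin{gather*}
\|\bar x-\mathbf x\|^2\le\gamma^2\big(\|d\|^2+\EE\|\epsilon\|^2\big),\\
\EE\|\epsilon\|^2\le4m\Delta r^{-1}\textstyle\sum_jE_j .
\end{gather*}
For $p=1$, linearity makes $\bar x$ itself the response to
$(y,\EE\epsilon)$. The probability \eqref{cut} now enters squared:
\begin{gather*}
\|\bar x-\mathbf x\|^2\le\gamma^2\big(\|d\|^2+\|\EE\epsilon\|^2\big),\\
\|\EE\epsilon\|^2\le8m^2\Delta r^{-2}\textstyle\sum_jE_j .
\end{gather*}
In both cases \eqref{Ej} yields
\[
\Gamma_p\big((m+2)r\big)^2\le\gamma^2+8m^3\Delta\kappa^2\gamma^4r^{-2/p}.
\]
Let $\gamma\downarrow\gamma_p$, take square roots and use $\gamma_p\le g$
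to obtain \eqref{lower}.
\end{proof}

%======================================================================
\section{Network Design and Tuning}\label{design}
%======================================================================

To prove \eqref{upper} we let the nodes carry data in small, fast
fluctuations of their estimates. The mechanism works for any plant and any
directed graph.

Divide time into frames of length $\tau$. If $T<\infty$, we take $T/\tau$
to be an integer. For the analysis only, transmissions unfinished at time
$T$ are completed with $\epsilon=0$. Let $\mathcal V$ be the space of
scalar functions spanned by the entries of $e^{At}$. It is
finite-dimensional and translation invariant. Let $\cP$ project each
component of a signal orthogonally onto $\mathcal V$, frame by frame. A
signal $u$ is \emph{slow} if $\cP u=u$.

For a fixed integer $k_0\ge1$, define the predictor
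\[
(\cD u)(t)=e^{Ak_0\tau}u(t-k_0\tau)\quad\text{for }t\ge k_0\tau,
\]
with $(\cD u)(t)=0$ earlier. It maps slow signals to slow signals. As
$\tau\to0$,
\begin{equation}\label{small}
\begin{gathered}
\|x-\cP x\|+\|x-\cD\cP x\|\le o(1)\|\omega\|,\\
\|\cD\|\le1+o(1).
\end{gathered}
\end{equation}
Indeed, by variation of constants, $x$ is within $O(\tau)\|w\|$ of a signal
that solves $\dot x=Ax$ on each frame. Likewise $x-\cD x$ has norm
$O(\tau)\|w\|$ after time $k_0\tau$, and $O(\sqrt\tau)\|\omega\|$ before
it. This holds even if $g=\infty$. All $o(1)$ terms below refer to
$\tau\to0$ with the network fixed.

\begin{proposition}\label{relay}
Let $p\in\{1,2\}$ and $\alpha,\rho>0$. Suppose finitely many slow signals,
stacked as $u$, are each to be sent along a directed path on which
$\sum\sigma_{ij}^p\le\rho^p$. There is a protocol, linear if $p=1$, with
the following properties. Each node transmits an arbitrary slow signal plus
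a signal $\psi_i$ with $\cP\psi_i=0$. After a number of frames independent
of $\tau$, the destinations obtain slow signals $\tilde u$, and
\begin{equation}\label{relayeq}
\|\tilde u-u\|\le\frac3\alpha\|\epsilon\|,\quad
\|\psi\|\le\rho\big(\alpha\|u\|+3\|\epsilon\|\big).
\end{equation}
The signals $u$ may depend on earlier deliveries, and two such protocols
can run at the same time.
\end{proposition}

\begin{proof}
In an orthonormal basis of $\mathcal V$, the signal $u$ becomes finitely
many scalar sequences with one term per frame. Each term will advance one
link per frame. For each sequence and each link of its path, reserve a
closed infinite-dimensional subspace of $\Lt[0,\tau)$. Choose these
subspaces orthogonal to $\mathcal V$ and to one another, including those of
a second protocol.

On a link $(i,j)$, take unit vectors $a,b$ with $W_{ij}b=a/\sigma_{ij}$. To
send a waveform $\varphi$ from a reserved subspace, node $j$ adds
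$\sigma_{ij}\varphi b$ to its estimate. This has energy
$\sigma_{ij}^2\|\varphi\|^2$. Node $i$ projects $a^\top c_{ij}$ onto the
subspace and reads $\varphi+\eta$, where $\eta$ is the projection of
$a^\top\epsilon_{ij}$. By orthogonality, the added energies sum to
$\|\psi\|^2$, and the energies of all the $\eta$ sum to at most
$\|\epsilon\|^2$.

Consider one number $u_0$, and a path with noise levels $\sigma_k$ and
disturbances $\eta_k$. Let $\beta^2=\sum_k\|\eta_k\|^2$, and let $u_k$ be
the number decoded after link $k$.

For $p=1$, send $\alpha\sqrt{\rho/\sigma_k}\,u_{k-1}$ times a fixed unit
waveform, and decode by correlating and rescaling. Then
$|u_k-u_{k-1}|\le\sqrt{\sigma_k/\rho}\,\|\eta_k\|/\alpha$. The
Cauchy--Schwarz inequality gives $|u_k-u_0|\le\beta/\alpha$. The added
energy is $\alpha^2\rho\sum_k\sigma_ku_{k-1}^2$.

For $p=2$, put $\lambda(s)=s|s|$. Checking equal and opposite signs shows
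that
\begin{equation}\label{sq}
|s-s'|^2\le2|\lambda(s)-\lambda(s')| .
\end{equation}
Let $\Phi(s)\in\Lt(\mathbb R)$ be the indicator function of the interval
between $0$ and $\lambda(s)$. This is a reparametrized crinkled
arc~\cite{Halmos}, and
\[
\|\Phi(s)\|=|s|,\quad
\|\Phi(s)-\Phi(s')\|^2=|\lambda(s)-\lambda(s')| .
\]
Identify each reserved subspace isometrically with $\Lt(\mathbb R)$, and
send $\alpha\Phi(u_{k-1})$. Let $u_k$ be the smallest $s$ for which
$\alpha\Phi(s)$ is nearest to the received waveform. It exists because
$\Phi$ is continuous and $\|\Phi(s)\|\to\infty$ as $|s|\to\infty$. The
triangle inequality gives
$\alpha\|\Phi(u_k)-\Phi(u_{k-1})\|\le2\|\eta_k\|$, that is,
\[
|\lambda(u_k)-\lambda(u_{k-1})|\le4\|\eta_k\|^2/\alpha^2 .
\]
Summing and using \eqref{sq}, we get $|u_k-u_0|\le\sqrt8\,\beta/\alpha$,
however long the path is. The added energy is
$\alpha^2\sum_k\sigma_k^2u_{k-1}^2$.

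In both cases $|u_k-u_0|\le3\beta/\alpha$ for all $k$, so the added energy
is at most $\rho^2(\alpha|u_0|+3\beta)^2$. Summing over all transmitted
numbers and using Minkowski's inequality gives \eqref{relayeq}. The
argument is pathwise, so the origin of $u$ is irrelevant.
\end{proof}

In the filters built from this protocol, each output on a frame depends
only on data from earlier frames. They are therefore well posed.

\begin{proof}[Upper bound of Theorem~\ref{main}]
Let $\gamma_0>\Gamma_p(r)$. Proposition~\ref{convex} provides a linear
$r$-local filter $\cT=(\cT_i)$ with level $\gamma_0$. In particular
$\|\cT\|\le\gamma_0$. Choose one node in each cell $U$ as its hub. Every
node of $U^+$ is within distance $(m+1)r$ of the hub, so we put
$\rho=((m+1)r)^{1/p}$.

First, every $k\in U^+$ sends $\cP y_k$ to the hub of $U$, using
Proposition~\ref{relay} with parameter $\alpha$. The hub obtains
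$\cP y^U+\nu^U$, where
$\sum_U\|\nu^U\|^2\le9\|\epsilon\|^2/\alpha^2$. For each $i\in U$ it
computes
\[
z_i=\cP\cT_i(\cP y^U+\nu^U)=\cP\cT_i\cP y+\cP\cT_i\nu^U .
\]
The second equality holds because $\cT$ is $r$-local. Hence
$\|z-\cP\cT\cP y\|\le3\gamma_0\|\epsilon\|/\alpha$ and
$\|z\|\le\gamma_0(\|y\|+3\|\epsilon\|/\alpha)$.

Second, the hub sends $z_i$ to node $i$, using parameter
$\alpha/\gamma_0$. Node $i$ obtains $\tilde z_i$ and outputs
\[
\hat x_i=\cD\tilde z_i+\psi_i .
\]
Here $k_0$ exceeds the number of frames in a round trip, and $\psi_i$
collects the signals added by both protocols. By \eqref{kappa},
\eqref{overlap} and \eqref{relayeq},
\begin{equation}\label{psi}
\|\psi\|\le\rho\big(2\sqrt m\,\alpha\kappa\|d\|+9\|\epsilon\|\big).
\end{equation}

The signal $\cP y_i$ is a measurement of $x$ with the disturbance
$\cP v_i+C_i(\cP x-x)$. By \eqref{small},
$\|\cT\cP y-\mathbf x\|\le(\gamma_0+o(1))\|d\|$, and therefore
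\begin{equation}\label{slowerr}
\|\tilde z-\cP\mathbf x\|\le(\gamma_0+o(1))\|d\|
+6\gamma_0\|\epsilon\|/\alpha .
\end{equation}
Up to a term of norm $o(1)\|d\|$, the error $\hat x-\mathbf x$ is the sum
of $\cD(\tilde z-\cP\mathbf x)$ and $\psi$. These two signals are
orthogonal. By \eqref{psi}, \eqref{slowerr} and the Cauchy--Schwarz
inequality, letting $\tau\to0$,
\[
\gamma_p^2\le\gamma_0^2(1+36/\alpha^2)
+\rho^2(4m\kappa^2\alpha^2+81).
\]
The choice $\alpha^2=3\gamma_0/(\sqrt m\,\kappa\rho)$ makes the right side
\[
\gamma_0^2+24\sqrt m\,\kappa\rho\gamma_0+81\rho^2
\le(\gamma_0+12\sqrt m\,\kappa\rho)^2 .
\]
Since $\rho\le2m\,r^{1/p}$, letting $\gamma_0\downarrow\Gamma_p(r)$ proves
\eqref{upper}.
\end{proof}

\begin{remark}
This construction uses arbitrarily short frames and waveforms of unlimited
bandwidth, which the model permits. The first example below shows that an
unbounded nonlinear advantage needs neither.
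\end{remark}

%======================================================================
\section{Illustrative Examples}\label{examples}
%======================================================================

\subsection{A chain with rounded estimates}

Consider nodes $1,\dots,N$ with a link from each node to the next. The
reverse links may be present or absent. Let $W_{ij}=I/\sigma$ on all links,
$C_1=I/\sigma$, and $C_i=0$ for $i>1$.

\begin{theorem}\label{chain}
For this chain, with $N\ge4$ and any plant with $g<\infty$, put
\[
\mu_1=\min\{g,\sigma N\},\quad
\mu_2=\min\{\mu_1,(g\sigma^2N)^{1/3}\}.
\]
Then $\mu_p/80\le\gamma_p\le8\mu_p$ for $p=1,2$. The upper bounds are
attained by memoryless, time-invariant filters. In particular, for
$\sigma=g/N$ the ratio $\gamma_1/\gamma_2$ is of order $N^{1/3}$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The zero filter has level $g$. The relay
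$\hat x_1=\sigma y_1$, $\hat x_i=\sigma c_{i,i-1}$ has level $\sigma N$.
Put $\delta=(\sigma^2N/g^2)^{1/3}$. If $\delta>1$, then $\mu_2=\mu_1$ and
nothing more is needed. Otherwise let $Q$ round each coordinate to a
nearest point of
$\mathcal Q=\{0\}\cup\{\pm(1+\delta)^k:k\in\mathbb Z\}$, with ties broken
towards zero, and use
\begin{equation}\label{round}
\hat x_1=Q(\sigma y_1),\quad\hat x_i=Q(\sigma c_{i,i-1}).
\end{equation}

Fix a time and a coordinate. Since $|Q(s)-s|\le\delta|s|$, we have
$|\hat x_1-x|\le\delta|x|+2\sigma|v_1|$. Since
$\hat x_{k-1}\in\mathcal Q$, we have
$|\hat x_k-\hat x_{k-1}|\le2\sigma|\epsilon_{k,k-1}|$. Distinct
$s,s'\in\mathcal Q$ satisfy $|s|+|s'|\le3|s-s'|/\delta$, so on $\mathcal Q$
\[
|\lambda(s)-\lambda(s')|\le3|s-s'|^2/\delta .
\]
Summing along the chain and using \eqref{sq} gives
$|\hat x_i-\hat x_1|^2\le(24\sigma^2/\delta)\sum_k\epsilon_{k,k-1}^2$.
Summing over coordinates and nodes and integrating, we obtain
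\[
\|\hat x-\mathbf x\|\le\sqrt N\big(\delta g\|\omega\|+2\sigma\|v\|
+5\sigma\|\epsilon\|/\sqrt\delta\big).
\]
So \eqref{round} has level
$\delta g+7\sigma\sqrt{N/\delta}=8(g\sigma^2N)^{1/3}$.

\emph{Lower bounds.} It suffices to consider a filter with level
$\gamma\le g/8$. Put $\theta=2\gamma/g\le1/4$ and
$L=\lfloor N/4\rfloor\ge N/8$. Choose $\omega^\circ$ with
$\|\omega^\circ\|\le2/g$ whose trajectory has $\|x^\circ\|=1$. For
$a\in[0,1]$, let $\hat x^a$ be the response when $\omega=a\omega^\circ$,
$v=0$ and $\epsilon=0$. Its error $e^a=\hat x^a-a\mathbf x^\circ$ satisfies
$\|e^a\|\le\theta\sqrt N$.

Take $a_i\in[0,1]$ with $a_1=0$ and $a_i=1$ for $i>2L$. By
Proposition~\ref{paste}, $\hat x_i=\hat x_i^{a_i}$ is the response when
$d=0$ and $\epsilon_{ij}=(\hat x_j^{a_i}-\hat x_j^{a_j})/\sigma$. The nodes
$i>2L$ alone give $\|\hat x\|\ge\sqrt{N/2}-\theta\sqrt N$. Hence
\begin{equation}\label{need}
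N/5\le\gamma^2\|\epsilon\|^2 .
\end{equation}

If the filter is linear, then $\hat x^a=a\hat x^1$ and
$\|\hat x^1\|^2\le2N$. The choice $a_i=\min\{1,(i-1)/L\}$ gives
$\|\epsilon\|^2\le4N/(\sigma L)^2$. By \eqref{need},
$\gamma\ge\sigma N/36$.

For a general filter, put $M=\min\{L,\lfloor1/\theta\rfloor\}$. Draw $J$
uniformly from $\{1,\dots,L\}$ and let
\[
a_i=\min\{1,\max\{0,i-J\}/M\}.
\]
Only the links between $J+k-1$ and $J+k$, for $1\le k\le M$, are disturbed.
On such a link, with sender $j$,
\[
\pm\sigma\epsilon_{ij}=x^\circ/M+e_j^{k/M}-e_j^{(k-1)/M}.
\]
For fixed $k$ and a fixed direction, $j$ is uniform on $L$ nodes. The
expected squared norm of the right side is thus at most
$2/M^2+8N\theta^2/L\le66/M^2$. There are at most $2M$ such links, so some
$J$ gives $\|\epsilon\|^2\le132/(\sigma^2M)$. By \eqref{need},
$\gamma^2\ge\sigma^2NM/660$. If $M=L$, this gives
$\gamma\ge\sigma N/73$. Otherwise $M\ge g/(4\gamma)$, and
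$\gamma\ge(g\sigma^2N)^{1/3}/14$.
\end{proof}

\begin{remark}
The same proof applies when $x=g\omega$ is a single real number and all
norms are Euclidean. The one-way chain is then a finite-dimensional team of
the kind studied in~\cite{Gattami}. The hypothesis under which linear
optimality is proved there reads $\gamma_2\le\sigma$ in this example, and
Theorem~\ref{chain} shows that it cannot be dropped.
\end{remark}

\subsection{An unstable plant on a directed network}

Cooperation matters most when some nodes cannot detect the plant, as
in~\cite{ZU14}. The next example covers this case, with all noise levels
fixed as the network grows.

Let $h\ge2$, $M=2^h-1$ and $\ell=\lceil\sqrt M\rceil$. Let $\mathbf S$ be a
complete binary tree with $M$ nodes and links directed away from the root.
Let $\mathbf S'$ be a copy with links directed towards the root. Add a link
from each $i\in\mathbf S$ to its copy $i'$. Finally, add a directed path
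$j_0,\dots,j_\ell$ through $\ell-1$ new nodes, from the root $j_0$ of
$\mathbf S'$ to the root $j_\ell$ of $\mathbf S$. This graph is strongly
connected, has $N=2M+\ell-1$ nodes, and has at most four links at each
node. Take $W_{ij}=I$, with $C_i=0$ on $\mathbf S$ and $C_i=I$ elsewhere.

A linear filter is \emph{without feedthrough} if each $\mathcal F_i$ is a
Volterra integral operator whose kernel is square integrable on bounded
sets. This includes \eqref{ME} with locally bounded gains, and the linear
protocols of Section~\ref{design}.

\begin{theorem}\label{unstable}
Let $T=\infty$ and suppose $A$ is not Hurwitz. On these networks
$\gamma_2=O(N^{1/4})$, whereas the optimal level of linear filters without
feedthrough is $\Theta(N^{1/2})$. The implied constants are absolute.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Every node outputs $\hat x_i=\bar x_i+\psi_i$, with
$\bar x_i$ slow and $\psi_i$ as in Proposition~\ref{relay}. Outside
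$\mathbf S$, take $\bar x_i=\cD\cP y_i$. For $i\in\mathbf S$, the copy $i'$
forms
\[
u_i=\cP(y_{i'}-c_{i'i})=\cP x-\bar x_i+\cP(v_{i'}-\epsilon_{i'i})
\]
and sends it to $i$, with $\alpha=1$ and $\rho=(\ell+2h)^{1/p}$. Choose
$k_0$ larger than the delivery time. Node $i$ uses the recursion
$\bar x_i=\cD(\bar x_i+\tilde u_i)$, so that
\[
\bar x_i=\cD\big(\cP x+\cP(v_{i'}-\epsilon_{i'i})+\tilde u_i-u_i\big).
\]
Put $b^2=\|d\|^2+\|\epsilon\|^2$ and take $\tau$ small. By \eqref{small}
and the first bound in \eqref{relayeq}, the errors $\bar x_i-x$ have total
norm at most $5b$ on $\mathbf S$ and at most $2b$ elsewhere. Hence
$\|u\|\le7b$, and the second bound gives $\|\psi\|\le10\rho b$. The filter
has level $7+10(\ell+2h)^{1/p}$. This is $O(N^{1/4})$ for $p=2$ and
$O(N^{1/2})$ for $p=1$.

\emph{Lower bound.} Suppose a linear filter without feedthrough has level
$\gamma\le\ell/(2\pi)$. We show that $\gamma\ge\sqrt M/2$, which is enough.
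The argument uses a phase twist in the manner of Combes and
Thomas~\cite{CT}.

Take $d=0$ and work in $\Lt[0,t]$, $t<\infty$. By causality and linearity,
$\|\hat x\|\le\gamma\|\epsilon\|$ holds there, also for complex signals.
Remove the last link of the path and feed a signal $u$ to $j_\ell$ in its
place. The remaining network is acyclic. Let $\hat x^u$ be its response
with $\epsilon=0$, let $\mathcal Ku$ be the part of $\hat x^u$ on
$\mathbf S$, and let $\mathcal Ru=\hat x^u_{j_{\ell-1}}$. The operator
$\mathcal R$ is a Volterra operator with a square integrable kernel, so its
spectrum is $\{0\}$~\cite{Halmos}. Thus $\mathcal K(I-z\mathcal R)^{-1}$ is
an entire function of $z$.

Given $|z|=1$, choose $\zeta$ with $\zeta^\ell=z$ and
$|\zeta-1|\le\pi/\ell$. Multiply the component of $\hat x^u$ at $j_k$ by
$\zeta^k$ for $0\le k<\ell$, and leave the others unchanged. The result is
the response of the original network to the link disturbances
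\[
\epsilon_{j_kj_{k-1}}=(\zeta-1)\zeta^{k-1}\hat x^u_{j_{k-1}},
\quad1\le k\le\ell,
\]
with $(I-z\mathcal R)u$ added on the last link. Consequently
\[
\|\hat x^u\|\le\gamma\|(I-z\mathcal R)u\|
+(\gamma\pi/\ell)\|\hat x^u\| .
\]
It follows that $\|\mathcal K(I-z\mathcal R)^{-1}\|\le2\gamma$ for $|z|=1$.
By the maximum principle, $\|\mathcal K\|\le2\gamma$ for every $t$.

Now choose $x_0$ with $e^{At}x_0\notin\Lt[0,\infty)$, and run the original
network with $w=0$, $v=0$ and $\epsilon=0$. By \eqref{Hinf}, all errors lie
in $\Lt[0,\infty)$. The nodes of $\mathbf S$ have $y_i=0$, and their only
input from outside $\mathbf S$ is $u=\hat x_{j_{\ell-1}}$. Their estimates
are therefore $\mathcal Ku$. On $[0,t]$, the ratio
$\|\mathcal Ku\|/\|u\|$ tends to $\sqrt M$ as $t\to\infty$. Hence
$2\gamma\ge\sqrt M$.
\end{proof}

%======================================================================
\section{CONCLUSIONS}\label{concl}
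%======================================================================

When estimates are shared over disturbed links, linear filters can miss the
optimal $H_\infty$ level by an unbounded factor. No tuning of the
minimum-energy filter, and no increase in the order of a linear filter,
removes this loss. For plants of finite gain on two-way networks, both the
linear and the unrestricted optimum are bracketed by a convex local
problem. The relevant radius is of order $1/\sigma$ hops in the first case
and $1/\sigma^2$ hops in the second.

Three questions remain open. We do not know whether the dependence on the
partition parameter $m$ in Theorem~\ref{main} is necessary, or how its
upper bound changes under a bandwidth limit. We also have no counterpart of
that theorem for unstable plants on directed networks. In particular, no
matching lower bound is proved for the nonlinear level in
Theorem~\ref{unstable}.

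\end{document}
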